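\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Lm}{\mathcal{L}_{\mathrm{match}}}
\newcommand{\Cl}{\mathcal{C}_{\mathrm{lin}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

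\title{Omniprediction without Loss OI:\\ Polylogarithmically Many Linear Scores in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

An omnipredictor \cite{omni} is one predictor that competes with a benchmark class under every loss in a family. The standard way to learn one is to enforce loss outcome indistinguishability (loss OI) \cite{lossOI}. Casacuberta et al.\ \cite{source} showed that loss OI amounts to calibrated multiaccuracy, while omniprediction forces neither calibration nor multiaccuracy. They suggested that algorithms may be paying for fairness guarantees that they do not need. This leads to the question:
\begin{center}
{\em Can an algorithm learn much simpler omnipredictors by giving up loss OI?}
\end{center}
We study this for generalized linear models, where simplicity is measured by the number of linear scores $\ip{w}{x}$ that the predictor reads. For error $\eps$, the polynomial-time learner of \cite{HTY25} uses $O(1/\eps^2)$ scores. One score suffices in principle \cite{bateni}, but the learner that achieves this is an exhaustive search.
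\begin{itemize}
\item \textbf{Polylogarithmically many scores suffice in polynomial time.} For every distribution on the unit ball, we learn an omnipredictor for all matching losses that reads $O(\log^3(1/\eps))$ scores. The proof places calibration and multiaccuracy on two different predictors, and relates the two through the convex order.
\item \textbf{A constant number suffice for well-conditioned losses.} If the curvatures of the losses are within a factor $\kappa$ of one another, then $\lceil\kappa\rceil$ scores suffice in polynomial time, whatever $\eps$ is. The same count works for an arbitrary benchmark class, where loss OI can require $\Omega(1/\eps^2)$ hypotheses.
\end{itemize}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

Suppose that we observe examples $(\x,\y)$ with $\x$ in the unit ball of $\R^d$ and $\y\in\{0,1\}$. To fit a generalized linear model, we choose a nondecreasing link $\sigma$ and minimize its \emph{matching loss} over linear functions. Least squares and logistic regression are two instances. Different links lead to different weight vectors, and there may be no low-dimensional subspace that contains all of them. \emph{Omniprediction} \cite{omni} asks for a single predictor which, after a fixed post-processing for each link, does as well as the best linear function for that link.

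Such a predictor can be learned in polynomial time \cite{lossOI}. It suffices to make it \emph{calibrated} and \emph{multiaccurate}; here the latter means that its residual is uncorrelated with $\x$. Together these conditions give \emph{loss OI}, which implies omniprediction. The difficulty is that correcting either condition disturbs the other. The learner alternates between the two, and every correction for multiaccuracy makes the predictor depend on another linear score.

Hu, Tian and Yang \cite{HTY25} asked how much of the structure of a generalized linear model an omnipredictor can retain. Their efficient learner uses $O(1/\eps^2)$ scores. Bateni et al.\ \cite{bateni} then proved that an omnipredictor with one score always exists. Their learner is a finite search, and they ask for a polynomial-time algorithm under arbitrary feature distributions. To our knowledge, no polynomial-time learner has been shown to use $(1/\eps)^{o(1)}$ scores.

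Our starting point is the work of Casacuberta et al.\ \cite{source}. They prove that loss OI is equivalent to a form of calibrated multiaccuracy, but that an omnipredictor can fail even to have the right mean. Thus an algorithm that aims only at omniprediction has a larger target. Their examples are built from the Bayes optimal predictor, and so do not show how a learner could reach the additional omnipredictors.

\begin{center}
{\em Can the gap between omniprediction and multigroup fairness be exploited efficiently?}
\end{center}

\subsection{Results Overview}

Let $\Cl=\{x\mapsto\ip{w}{x}:\|w\|\le1\}$. Let $\Lm$ be the family of losses
\[
\ell_\sigma(y,a)=\int_0^a(\sigma(u)-y)\,du,\qquad a\in[-1,1],
\]
where $\sigma:[-1,1]\to[0,1]$ is any nondecreasing function. This is the setting of \cite{HTY25}, with no Lipschitz assumption on the links.

\paragraph{Polylogarithmically many scores suffice (Sections~\ref{sec:order} and~\ref{sec:main}).}
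Our main result reduces the number of scores exponentially.

\begin{theorem}\label{thm:main}
There is an algorithm with the following guarantee for all $\eps,\delta\in(0,1/2)$ and every distribution on $\{x\in\R^d:\|x\|\le1\}\times\{0,1\}$. Using $\poly(d,1/\eps,\log(1/\delta))$ samples and time, it outputs vectors $w_1,\dots,w_K$ with
\[
K=O(\log^3(1/\eps))
\]
and an efficiently computable function $F:\R^K\to[0,1]$. With probability at least $1-\delta$, the predictor $p(x)=F(\ip{w_1}{x},\dots,\ip{w_K}{x})$ is an $(\Lm,\Cl,\eps)$-omnipredictor.
\end{theorem}

The predictor is deterministic, and it rounds each score to one of $\poly(1/\eps)$ values. In particular, it does not hide many features in the digits of a single score.

The predictor $p$ that we output is calibrated on the sample, but we never make it multiaccurate. Instead, the analysis constructs a second predictor $q$ that is multiaccurate and is less spread out than $p$ in the convex order. This certifies omniprediction (Lemma~\ref{lem:cert}), and it constrains only the distribution of $q$. We begin with $q\approx\y$, which is trivially multiaccurate, and gradually replace the labels inside $q$ by values with a smaller spread. There are three ingredients.
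\begin{enumerate}
\item Divide the population into any number of blocks, each with a calibrated model. One convex program produces one score that makes progress on \emph{every} block (Lemma~\ref{lem:dichotomy}). Either the labels of the block can be replaced by values with about the spread of its model, or the score increases one of the tails of that model by a constant factor.
\item The tails can increase only $O(\log^2(1/\eps))$ times. So this many scores let us replace labels in all the blocks (Lemma~\ref{lem:cover}). However, the replacement values may lie too far from the center of their block, by a small constant factor.
\item We remove this excess by averaging with a \emph{reserve}, a portion of the block on which $q$ equals the center. A small reserve pays for replacing a much larger portion of the labels, and part of that portion becomes the reserve of new blocks (Lemma~\ref{lem:renew}). The reserves start at a negligible size and grow geometrically on average. After $O(\log(1/\eps))$ phases, almost no labels remain in $q$.
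\end{enumerate}

\paragraph{A constant number suffice for well-conditioned losses (Section~\ref{sec:kappa}).}
Let $\mL_\kappa$ be the family of matching losses, with actions in $\R$, whose inverse links vanish at $1/2$ and have slopes in $[1,\kappa]$.

\begin{theorem}\label{thm:kappa}
Let $\kappa>1$ and $\eps\in(0,1/2)$. For every distribution and every class $\mC$ of $[-1,1]$-valued hypotheses, some function of $\lceil\kappa\rceil$ members of $\mC$ is an $(\mL_\kappa,\mC,\eps)$-omnipredictor. For $\mC=\Cl$, such a predictor can be learned with probability $1-\delta$ using $\poly(d,\kappa,1/\eps,\log(1/\delta))$ samples and time.
\end{theorem}

For $\kappa\le2$, this is an efficient learner with two scores. For general classes, loss OI for the same losses can need $\Omega(1/\eps^2)$ hypotheses (Corollary~\ref{cor:sep}).

\paragraph{Summary.}
Both learners use the freedom identified in \cite{source}, and both output predictors that read far fewer scores than earlier efficient constructions. The gain is in this parameter only. Our sample and time bounds are larger polynomials than those of \cite{HTY25}, our absolute constants are very large, and $F$ need not be an average of monotone links. We do not know whether a constant number of scores can be achieved efficiently for all of $\Lm$, or whether Theorem~\ref{thm:main} extends to loss OI.

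\subsection{Related Work}

Omnipredictors were first obtained from multicalibration \cite{hkrr,omni}, and then from calibrated multiaccuracy \cite{lossOI}. The case of matching losses was applied to agnostic learning of single-index models in \cite{GGKS}. The learner of \cite{HTY25} builds on the Isotron \cite{isotron}. Both \cite{HTY25} and \cite{bateni} already replace loss OI by one-sided conditions, which constrain the residual of the predictor they output. Our multiaccuracy constraint falls on a separate predictor.

Sample-optimal omniprediction is studied in \cite{OKK25,GT25,NR26}, without the aim of minimizing the number of linear scores. Among these, Gibbs and Tibshirani \cite{GT25} also avoid multigroup fairness, through a direct construction for proper losses.

Several of our tools are classical. Comparing forecasts in the convex order goes back to Blackwell \cite{blackwell}. Lemma~\ref{lem:cert} is the easy direction of the duality between loss minimization and maximum generalized entropy \cite{GD04}. Lemma~\ref{lem:dichotomy} is a regularized complementary slackness argument. Increasing a second moment until no test is violated is the method of \cite{TTV,hkrr,lossOI}.

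\section{Preliminaries}

All norms on $\R^d$ are Euclidean, and $z_+=\max(z,0)$. A \emph{predictor} is a $[0,1]$-valued function of $x$. We often write $p$ for $p(\x)$. The predictor is \emph{calibrated} if $\E[\y\mid p]=p$. Running times are also polynomial in the bit length of the examples.

For a loss $\ell$, let $k_\ell(v)$ be a fixed action minimizing $v\ell(1,a)+(1-v)\ell(0,a)$.

\begin{definition}[\cite{omni,lossOI}]
A predictor $p$ is an \emph{$(\mL,\mC,\eps)$-omnipredictor} if for all $\ell\in\mL$ and $c\in\mC$,
\[
\E[\ell(\y,k_\ell(p(\x)))-\ell(\y,c(\x))]\le\eps.
\]
It satisfies \emph{$(\mL,\mC,\eps)$-loss OI} if each of these expectations changes by at most $\eps$ when $\y$ is redrawn from the Bernoulli distribution with mean $p(\x)$.
\end{definition}

\paragraph{Convex functions.}
Let $\Phi$ be the set of convex $1$-Lipschitz functions on $\R$. The \emph{perspective} of a convex function $\phi$ is $\wt\phi(m,z)=m\phi(z/m)$ for $m>0$, with $\wt\phi(0,0)=0$. It is positively homogeneous and subadditive. If $\phi(0)=0$, it is nonincreasing in $m$.

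\paragraph{Weights.}
A \emph{weight} is a nonnegative function $f$ of $x$. We write
\[
|f|=\E[f],\qquad \E_f[\,\cdot\,]=\E[f\,\cdot\,]/|f|,\qquad \bar y(f)=\E_f[\y].
\]
Weights with $|f|=0$ are discarded whenever they arise. For a list $\mP$ of weights, let
\[
\Val_\phi(\mP)=\sum_{g\in\mP}|g|\,\phi(\bar y(g)).
\]

\paragraph{Scores and programs.}
A \emph{rounded score} is a function $\bar s(x)=\nu\lfloor\ip{w}{x}/\nu\rfloor$ with $\nu>0$. A \emph{program} uses arithmetic operations, comparisons and table lookups. Its size is the number of operations plus the number of stored constants. Table entries that the sample does not determine are filled in arbitrarily.

\section{Omniprediction and the Convex Order}\label{sec:order}

In this section we reduce Theorem~\ref{thm:main} to the construction of a certificate on a finite sample.

\begin{lemma}\label{lem:cert}
Let $p$ be calibrated, and let $q$ be a bounded random variable such that
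\[
\|\E[(q-\y)\x]\|\le\eps_1,\qquad \E[\phi(q)]\le\E[\phi(p)]+\eps_2\quad\text{for all }\phi\in\Phi.
\]
Then $p$ is an $(\Lm,\Cl,\eps_1+\eps_2)$-omnipredictor.
\end{lemma}

\begin{proof}
Write $\ell\in\Lm$ as $\ell(y,a)=\Gamma(a)-ya$, and let $\phi(v)=\max_{|a|\le1}(va-\Gamma(a))$. Then $\phi\in\Phi$, and calibration gives $\E[\ell(\y,k_\ell(p))]=-\E[\phi(p)]$. For $c\in\Cl$,
\[
\E[\ell(\y,c)]=\E[\Gamma(c)-qc]+\E[(q-\y)c]\ge-\E[\phi(q)]-\eps_1.\qedhere
\]
\end{proof}

The following theorem is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:finite}
Let $(\x,\y)$ be uniform on a finite sample with $\|\x\|\le1$, and let $\eps\in(0,1/2)$. In time polynomial in the input length and $1/\eps$, we can compute $O(\log^3(1/\eps))$ rounded scores and a list $\mP$ of $\poly(1/\eps)$ weights with the following properties.
\begin{enumerate}
\item Each rounded score takes $\poly(1/\eps)$ values on the unit ball. The weights are computed from the rounded scores by a program of size $\poly(1/\eps)$, and they sum to $1$ on the sample.
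\item There is a real function $q$ on the sample such that $\|\E[(q-\y)\x]\|\le\eps$ and $\E[\phi(q)]\le\Val_\phi(\mP)+\eps$ for all $\phi\in\Phi$.
\end{enumerate}
The bounds $\poly(1/\eps)$ do not depend on $d$ or on the size of the sample.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw a sample and apply Theorem~\ref{thm:finite}. We first turn $\mP$ into a predictor, by running the boosting procedure of \cite{lossOI} on the sample with the weights as tests. This step introduces no new scores.

Let $\xi=\eps/|\mP|$ and start from $p=\E[\y]$. While some $g\in\mP$ has $|\E[g(\y-p)]|>\xi$, add $\pm\xi g$ to $p$, using the sign of the correlation, and clip to $[0,1]$. Since $0\le g\le1$, this lowers the squared error by at least $\xi^2$. Round down to a multiple of $\xi^2/4$, which costs at most $\xi^2/2$. Then replace each value by the mean label on its level set, which cannot increase the error.

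The loop ends within $2/\xi^2$ steps, with a calibrated $p$. By Jensen's inequality, for all $\phi\in\Phi$,
\[
\E[\phi(p)]=\sum_{g\in\mP}\E[g\phi(p)]\ge\sum_{g\in\mP}|g|\,\phi(\E_g[p])\ge\Val_\phi(\mP)-\eps.
\]
By Lemma~\ref{lem:cert}, $p$ is a $3\eps$-omnipredictor on the sample.

It remains to pass to the population. Every possible output is computed by one universal program with $\poly(d,1/\eps)$ real parameters and operations. Goldberg and Jerrum \cite{GJ95} show that a family of sets with $r$ real parameters, in which membership is decided by $T$ arithmetic operations and comparisons, has VC dimension $O(rT)$. Hence the sets $\{(x,y):p(x)\ge v,\ y=b\}$, over all possible outputs $p$ and all $v,b$, have VC dimension $\poly(d,1/\eps)$. So do the sets $\{(x,y):\ip{w}{x}\ge v,\ y=b\}$. With $\poly(d,1/\eps,\log(1/\delta))$ samples, with probability $1-\delta$, all these sets have empirical measure within $\eps$ of their true measure.

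For fixed $y$, both $v\mapsto\ell(y,k_\ell(v))$ and $a\mapsto\ell(y,a)$ are monotone and bounded by $1$ in absolute value. Integrating over thresholds, the losses of $p$ and of every $c\in\Cl$ are estimated to within $O(\eps)$, simultaneously for all $\ell\in\Lm$. Rescaling $\eps$ completes the proof.
\end{proof}

\begin{remark}
The linear structure of the benchmark is essential. Let $x=(i,b)$ be uniform on $[N]\times\{\pm1\}$, with $\E[\y\mid x]=v_i+b/(4N)$ and $v_i=(i-1/2)/N$. Let $c_j(x)$ be the sign of $\E[\y\mid x]-v_j$. For the constant link $\sigma=v_j$, the hypothesis $c_j$ is Bayes optimal. A function of the other hypotheses cannot see $b$ when $i=j$, so its excess loss is at least $1/(4N^2)$. For a general class, omniprediction for $\Lm$ can therefore require dependence on $\Omega(\eps^{-1/2})$ hypotheses.
\end{remark}

\section{Label Replacement and Reserves}\label{sec:main}

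We now prove Theorem~\ref{thm:finite}. All expectations and identities in this section refer to the sample. Fix the absolute constants
\[
\theta=2^{-31},\qquad\zeta=\theta^2/128,\qquad\eta=\zeta^2/1024.
\]
Let $\tau\le\theta/2$ be a power of two, to be chosen at the end, and let $L=\log(1/\tau)$. Define the grid $U=\{\tau(1+\eta)^j:j=0,1,\dots\}\cap[0,1]$, which has $O(L)$ points.

\begin{definition}[Tolerance set]
Let $\Delta$ be a $[-1,1]$-valued random variable on a finite probability space. The set $\mT(\Delta)$ consists of the $[-1,1]$-valued random variables $Z$ on that space such that $\E[Z\mid\Delta]=\Delta$ and
\begin{equation}\label{eq:tol}
\E[(\varsigma Z-u)_+]\le(1+\eta)\,\E[(\varsigma\Delta-u)_+]+\tau\qquad\text{for all }u\in U,\ \varsigma\in\{\pm1\}.
\end{equation}
\end{definition}

This is a polytope containing $\Delta$. By Jensen's inequality, it is closed under the operation $Z\mapsto\E[Z\mid\Delta,X]$ for any random variable $X$.

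\subsection{Progress on Every Block with One Score}

\begin{lemma}\label{lem:dichotomy}
For $i\in[N]$, let $f_i$ be a weight, let $t_i,b_i\in[0,1]$, and let $p_i$ be calibrated under $\E_i:=\E_{f_i}$. Put $Y_i=\y-t_i$, and let $\mT_i=\mT(p_i-t_i)$ under $\E_i$. Given $\xi\in(0,1)$, we can compute in polynomial time a rounded score $\bar s$ with $O(N^2/\xi^2)$ values, dyadic numbers $c_i\in[0,1]$ with $O(\log(2N/\xi))$ bits, and functions $Z_i\in\mT_i$ of $(p_i,\bar s)$, such that:
\begin{enumerate}
\item $\big\|\sum_i b_ic_i\,\E_i[(Y_i-Z_i)\x]\big\|\le\xi$;
\item for every $i$, either $c_i=1$ or $\E_i[Y_i\mid p_i,\bar s]\notin\mT_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_i=\{(c,cZ):c\in[0,1],\ Z\in\mT_i\}$, with the norm $\|(c,W)\|_i^2=c^2+\E_i[W^2]$. After adding variables for the positive parts, the convex set $C_i$ is described by polynomially many linear constraints. Define
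\[
A_i(c,W)=b_i\,\E_i[(cY_i-W)\x],\qquad\text{so that}\qquad\|A_i(c,W)\|\le\sqrt2\,\|(c,W)\|_i .
\]
With $B=18N/\xi^2$, maximize
\[
\sum_i\Big(c_i-\frac14\|(c_i,W_i)\|_i^2\Big)-\frac B2\Big\|\sum_iA_i(c_i,W_i)\Big\|^2
\]
over $C_1\times\dots\times C_N$. This is a convex quadratic program with rational data, and such programs can be solved exactly in polynomial time \cite{KTK}. Let $R=\sum_iA_i(c_i,W_i)$ at the optimum. Since zero is feasible, $\frac B2\|R\|^2\le N$, that is, $\|R\|\le\xi/3$. Set $w=BR$ and $s=\ip{w}{\x}$. Then $\|w\|\le6N/\xi$.

By first-order optimality, each $(c_i,W_i)$ maximizes
\[
O_i^s(c,W)=c-b_i\,\E_i[(cY_i-W)s]-\frac14\|(c,W)\|_i^2
\]
over $C_i$. Equivalently, it is the projection onto $C_i$ of the point $2\,(1-b_i\E_i[Y_is],\,b_is)$.

Choose a power of two $\nu\in[\xi/(24N),\xi/(12N)]$ and let $\bar s=\nu\lfloor s/\nu\rfloor$. Replace each $(c_i,W_i)$ by the unique maximizer of $O_i^{\bar s}$ over $C_i$. The point being projected moves by at most $2\sqrt2\,\nu$, and projections are nonexpansive. So $A_i$ changes by at most $4\nu$, and now $\|\sum_iA_i\|\le2\xi/3$.

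Replacing $W_i$ by $\E_i[W_i\mid p_i,\bar s]$ preserves feasibility and cannot decrease $O_i^{\bar s}$. By uniqueness, $W_i$ is a function of $(p_i,\bar s)$. Let $Z_i=W_i/c_i$, or $Z_i=p_i-t_i$ if $c_i=0$.

For the second claim, suppose that $Z^*=\E_i[Y_i\mid p_i,\bar s]$ lies in $\mT_i$. Since $\E_i[(Y_i-Z^*)\bar s]=0$, we have $O_i^{\bar s}(1,Z^*)\ge1/2$. If $c_i<1$, then $r\cdot(c_i,W_i)$ is feasible for all $r$ near $1$. The derivative in $r$ must vanish at $r=1$, which gives
\[
O_i^{\bar s}(c_i,W_i)=\frac14\|(c_i,W_i)\|_i^2\le\frac{c_i^2}{2}<\frac12 .
\]
This contradicts optimality, so $c_i=1$.

Finally, round each $c_i$ down to a multiple of $\nu$, keeping $Z_i$. This preserves $c_i=1$ and adds at most $2N\nu\le\xi/6$ to the norm in the first claim.
\end{proof}

In the second alternative of Lemma~\ref{lem:dichotomy}, refining $p_i$ by the new score enlarges one of its tails. This cannot happen many times, regardless of $N$.

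\begin{lemma}\label{lem:cover}
For $i\in[N]$, let $f_i$ be a weight with $|f_i|\le1$, and let $t_i,\lambda_i\in[0,1]$. In time polynomial in the input length and $1/\tau$, we can compute $J=O(L^2)$ rounded scores, and for each $i$ and $0\le j<J$,
\begin{itemize}
\item a predictor $p_{ij}$ that is calibrated under $\E_{f_i}$,
\item a function $Z_{ij}\in\mT(p_{ij}-t_i)$ under $\E_{f_i}$,
\item a number $\omega_{ij}\ge0$, with $\sum_j\omega_{ij}=1$,
\end{itemize}
such that
\begin{equation}\label{eq:cover}
\Big\|\sum_{i,j}\lambda_i\omega_{ij}\,\E[f_i\,(\y-t_i-Z_{ij})\,\x]\Big\|\le\tau .
\end{equation}
The rounded scores, the $p_{ij}$ and the $Z_{ij}$ each take $\poly(N/\tau)$ values. The $p_{ij}$ and $Z_{ij}$ are computed from the rounded scores by a program of size $\poly(N/\tau)$.
\end{lemma}

\begin{proof}
Let $J$ be the least integer exceeding $2|U|\log(2/\tau)/\log(1+\eta)$. Start with $p_{i0}=\bar y(f_i)$ and $r_{i0}=1$. In round $j$, apply Lemma~\ref{lem:dichotomy} to the $p_{ij}$, with $b_i=\lambda_ir_{ij}|f_i|$ and $\xi=\tau/J$. Call its outputs $\bar s_j$, $c_{ij}$ and $Z_{ij}$, and set
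\[
\omega_{ij}=r_{ij}c_{ij},\qquad r_{i,j+1}=r_{ij}(1-c_{ij}),
\]
\[
p'_{ij}=\E_{f_i}[\y\mid p_{ij},\bar s_j],\qquad p_{i,j+1}=\E_{f_i}\big[\y\,\big|\,\lfloor p'_{ij}/\xi\rfloor\big].
\]
Summing the first claim of Lemma~\ref{lem:dichotomy} over the rounds gives \eqref{eq:cover}. Each $p_{ij}$ takes $O(1/\xi)$ values, and both $p_{i,j+1}$ and $Z_{ij}$ are table lookups from $(p_{ij},\bar s_j)$. This gives the size bounds.

To prove $\sum_j\omega_{ij}=1$, we show that $c_{ij}=1$ for some $j$. Fix $i$. For $u\in U$, $\varsigma\in\{\pm1\}$ and $0\le j\le J$, let
\[
T_j=\E_{f_i}\big[(\varsigma(p_{ij}-t_i)-u)_+\big],\qquad H_j=T_j+j\xi+\tau\in[\tau,2].
\]
Passing from $p_{ij}$ to $p'_{ij}$ cannot decrease this tail, by Jensen's inequality. Also $|p_{i,j+1}-p'_{ij}|\le\xi$. Hence each of the $2|U|$ sequences $(H_j)$ is nondecreasing.

Suppose that $c_{ij}<1$. Then $p'_{ij}-t_i\notin\mT(p_{ij}-t_i)$. This variable has the required range and conditional mean, so it violates \eqref{eq:tol} for some $(u,\varsigma)$. For that pair,
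\[
H_{j+1}\ge(1+\eta)T_j+j\xi+2\tau\ge(1+\eta)H_j,
\]
because $\eta(j\xi+\tau)\le\tau$. By the choice of $J$, this cannot happen in all $J$ rounds.
\end{proof}

\subsection{Renewing the Reserve}

The replacement $t+Z$ can be more spread out than the model $t+\Delta$. Suppose that we pool mass $1-\theta$ of the replacement with a reserve of mass $\theta$ at the center $t$. Measured from $t$, the pool has value $(1-\theta)Z$. We then withdraw mass $a$ at the value $\Delta$, to serve as a new reserve. The next lemma bounds the spread of what remains. The important point is that $a$ may be much larger than $\theta$ on most of the space.

\begin{lemma}\label{lem:renew}
Let $Z\in\mT(\Delta)$, and put
\[
\rho=\E|\Delta|+\tau/\eta,\qquad G=\{|Z-\Delta|\le\zeta\rho\}.
\]
\begin{enumerate}
\item $\Pr[G]\ge3/4$.
\item Let $\Delta^\circ$ have mean zero, and let its law be an equal mixture of the law of $\Delta$ and a point mass. Let $a\in[0,1/2]$ be a random variable, possibly using additional randomness, with $a\le\frac{\theta}{16}\cdot\frac{\rho}{\rho+|\Delta|}$ outside $G$. Then for every $\phi\in\Phi$,
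\[
\E\big[\wt\phi\big(1-a,\,(1-\theta)Z-a\Delta\big)\big]\le\E[(1-\theta-a)\phi(\Delta)]+\theta\,\E[\phi(\Delta^\circ)]+O(\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first extend \eqref{eq:tol} to all thresholds:
\begin{equation}\label{eq:dilate}
\E[(\varsigma Z-u)_+]\le\E[(\varsigma(1+\eta)\Delta-u)_+]+2\tau\qquad\text{for all }u\ge0,\ \varsigma\in\{\pm1\}.
\end{equation}
For $u\in[\tau,1]$, apply \eqref{eq:tol} at the largest grid point that is at most $u$; this point is at least $u/(1+\eta)$. For $u<\tau$, apply it at $\tau$, at an extra cost of $\tau$. For $u>1$, the left side is zero.

\medskip\noindent\emph{Part 1.}
By \eqref{eq:dilate}, and using $\E[Z]=\E[\Delta]$ when $u<0$, every $u\in\R$ satisfies
\[
\E[(Z-u)_+]-\E[(\Delta-u)_+]\le\eta\,\E|\Delta|+2\tau\le2\eta\rho .
\]
Since $\E[Z\mid\Delta]=\Delta$, the left side is the expectation of
\[
(Z-u)_+-(\Delta-u)_+-\mathbf 1[\Delta>u](Z-\Delta).
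\]
This expression is nonnegative, and it equals $|Z-u|$ when $u$ lies strictly between $\Delta$ and $Z$. Integrating over $|u|\le9\rho$ gives
\[
\frac{(\zeta\rho)^2}{2}\,\Pr\big[\,|\Delta|\le8\rho,\ |Z-\Delta|>\zeta\rho\,\big]\le36\eta\rho^2 .
\]
So this probability is at most $72\eta/\zeta^2\le1/8$. Markov's inequality gives $\Pr[|\Delta|>8\rho]\le1/8$, and Part 1 follows.

\medskip\noindent\emph{Part 2.}
For affine $\phi$, the two sides are equal without the error term. Subtracting a tangent at $0$, we may replace $\phi$ by a convex $2$-Lipschitz function $D\ge0$ with $D(0)=0$. Define
\begin{gather*}
X=\wt D\big(1-a,(1-\theta)Z-a\Delta\big)+aD(\Delta),\\
D_\rho=D(\rho/4)+D(-\rho/4),\qquad F(z)=\wt D\big(1-\theta/2,(1-\theta)z\big).
\end{gather*}
The function $F$ is convex and $2$-Lipschitz, and $0\le F\le(1-\theta)D$. We also note that
\begin{equation}\label{eq:small}
\wt D(m,z)\le\tfrac\theta4D_\rho\qquad\text{whenever }m\ge\theta/4\text{ and }|z|\le\theta\rho/16 .
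\end{equation}

On $G$, write the argument of $\wt D$ in $X$ as
$\big(1-\theta-a,\,(1-\theta-a)\Delta\big)+\big(\theta,\,(1-\theta)(Z-\Delta)\big)$.
Outside $G$, write it as
$\big(1-\theta/2,\,(1-\theta)Z\big)+\big(\theta/2-a,\,-a\Delta\big)$.
Subadditivity and \eqref{eq:small} give
\begin{equation}\label{eq:cases}
X\le\begin{cases}(1-\theta)D(\Delta)+\frac\theta4D_\rho&\text{on }G,\\[2pt]
F(Z)+\frac\theta{16}D(\Delta)+\frac\theta4D_\rho&\text{outside }G.\end{cases}
\end{equation}

Let $\chi=4\zeta=\theta^2/32$. On $G$, we have $(1-\chi)\Delta=(1-\chi)Z+\chi z$ for some $|z|\le\rho/4$. By convexity, $F((1-\chi)\Delta)\le F(Z)+\chi D_\rho$ on $G$. Moreover, $F((1-\chi)\Delta)\le(1-\theta)D(\Delta)$ everywhere. Therefore both cases of \eqref{eq:cases} imply
\begin{equation}\label{eq:X}
X\le\Big(1-\theta+\frac\theta{16}\Big)D(\Delta)+F(Z)-F((1-\chi)\Delta)+\frac\theta2D_\rho .
\end{equation}

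The function $F$ is an integral of the functions $(\varsigma z-u)_+$, $u\ge0$, against a nonnegative measure of total mass at most $4$. By \eqref{eq:dilate} and $\eta\le\chi$,
\[
\E[F(Z)]\le\E[F((1+\chi)\Delta)]+8\tau .
\]
Let $b=(1-\theta/2)/(1-\theta)$. Then $b\ge1+\theta/2\ge1+\chi$ and $F(b\Delta)\le D(\Delta)$. The convex function $r\mapsto F(r\Delta)$ has no larger average slope on $[1-\chi,1+\chi]$ than on $[1-\chi,b]$. Hence
\[
F((1+\chi)\Delta)-F((1-\chi)\Delta)\le\frac{2\chi}{\theta/2}\,D(\Delta)=\frac\theta8D(\Delta).
\]
Taking expectations in \eqref{eq:X}, we obtain
\begin{equation}\label{eq:EX}
\E[X]\le(1-\theta)\E[D(\Delta)]+\frac\theta4\E[D(\Delta)]+\frac\theta2D_\rho+8\tau .
\end{equation}

The variable $\Delta^\circ$ pays for the two middle terms. First, $\E[D(\Delta^\circ)]\ge\frac12\E[D(\Delta)]$. Second, its positive and negative parts have the same mean, which is at least $\E|\Delta|/4$. Applying Jensen's inequality to each part,
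\[
\E[D(\Delta^\circ)]\ge D(\E|\Delta|/4)+D(-\E|\Delta|/4)\ge D_\rho-\tau/\eta .
\]
So the two middle terms of \eqref{eq:EX} total at most $\theta\,\E[D(\Delta^\circ)]+O(\tau)$. Subtracting $\E[aD(\Delta)]$ from both sides finishes the proof.
\end{proof}

\subsection{The Algorithm}

The event $G$ depends on a new score, so the model need not be calibrated on it. For this reason, each reserve is paired with a second weight on which its center is the true mean label.

\begin{definition}[Block]
A \emph{block} is a triple $(f,h,\alpha)$, where $f$ and $h$ are weights with $|h|=|f|$ and $h\ge f/2$, and $\alpha\le\theta/2$ is a power of two. Its \emph{center} is $t=\bar y(h)$. We call $f$ the \emph{pending weight}, $\alpha f$ the \emph{reserve}, and $h$ the \emph{witness}.
\end{definition}

The algorithm maintains a set of blocks and a list $\mP$ of weights. The analysis also maintains a weight $m$ and a real function $V$, with $V=0$ wherever $m=0$. These record the mass and the total value of the finished part of the certificate. The current certificate is
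\[
q=V+\sum_{\text{blocks}}f\,(\y+\alpha t).
\]
We keep the following invariants, for an error parameter $e$:
\begin{gather}
\sum_{g\in\mP}g+\sum_{\text{blocks}}(f+\alpha h)=1,\qquad m+\sum_{\text{blocks}}(1+\alpha)f=1,\tag{I1}\label{I1}\\
\|\E[(q-\y)\x]\|\le e,\tag{I2}\label{I2}\\
\E[\wt\phi(m,V)]\le\Val_\phi(\mP)+e\qquad\text{for all }\phi\in\Phi.\tag{I3}\label{I3}
\end{gather}
Initially $\mP$ is empty, $m=V=0$, and there is one block, with $\alpha=\tau$ and $f=h=1/(1+\tau)$. The invariants hold with $e=\tau$.

\paragraph{One phase.}
For each block, let $M=\alpha/\theta\le1/2$ and $\lambda=(1-\theta)M$, so that $M=\lambda+\alpha$. Apply Lemma~\ref{lem:cover} to the triples $(f,t,\lambda)$ of all the blocks together. Then carry out the following steps for each block $i$ and each $j$ with $\omega_{ij}>0$. We drop the indices, write $\Delta=p_{ij}-t$, and define $\rho$ and $G$ as in Lemma~\ref{lem:renew} under $\E_f$. A \emph{cell} is a level set $S$ of $\Delta$.

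\begin{enumerate}
\item Let $\pi(x)=1/2$ if $x\in G$ and the cell $S$ of $x$ has $\Pr_f[G\mid S]\ge1/2$. Otherwise let $\pi(x)=0$.

\item For each cell $S$, create a \emph{high} child and a \emph{low} child:
\begin{align*}
f^{\mathrm{hi}}&=(1-\lambda)\,\omega f\,\mathbf 1_S\,\pi,&
\alpha^{\mathrm{hi}}&=\min\{\alpha/(2\theta),\ \theta/2\},\\
f^{\mathrm{lo}}&=(1-\lambda)\,\omega f\,\mathbf 1_S\,(1-\pi),&
\alpha^{\mathrm{lo}}&=\text{largest power of two at most }\tfrac{\alpha}{16}\cdot\tfrac{\rho}{\rho+|\Delta|}.
\end{align*}
The witness of a child is the multiple of $f\mathbf 1_S$ that has the same mass as its pending weight.

\item Extend the probability space of $\E_f$ by a coin that is high with probability $\pi(\x)$. Let $\alpha'$ be $\alpha^{\mathrm{hi}}$ or $\alpha^{\mathrm{lo}}$ according to the coin and the cell. Put $a=(1-\lambda)\alpha'/M$ and $a_S=\E_f[a\mid S]$. Add to $\mP$ the weights
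\[
M\omega\,(1-\theta/2-a_S)\,f\mathbf 1_S\quad\text{for each cell }S,\qquad\text{and}\qquad M\omega\theta\,(h-f/2).
\]

\item In the analysis, add
\[
M\omega f\cdot\big(1-a,\ (1-a)t+(1-\theta)Z-a\Delta\big),
\]
averaged over the coin, to the pair $(m,V)$.
\end{enumerate}
The children replace the old blocks. Finally, merge all children that have the same parameter $\alpha'$ and whose centers $t'$ have the same value of $\lfloor t'/\tau\rfloor$, by adding their pending weights and adding their witnesses.

\begin{lemma}\label{lem:inv}
A phase produces valid blocks and preserves \eqref{I1}--\eqref{I3}, with $e$ increased by $O(\tau)$.
\end{lemma}

\begin{proof}
In units of $(1-\lambda)\omega f\mathbf 1_S$, a nonzero high child has pending weight at most $1/2$ and witness $\E_f[\pi\mid S]\ge1/4$. A low child has pending weight at most $1$ and witness at least $1/2$. So the children are blocks, and merging preserves this. Since $p_{ij}$ is calibrated under $\E_f$, both children of $S$ have center $t+\Delta$.

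\emph{Invariant \eqref{I1}.} Since $\sum_j\omega_{ij}=1$, we can account separately for the fraction $\omega$ of a block that belongs to each $j$. Its children have total pending weight $(1-\lambda)\omega f$ and total reserve $M\omega f\,\E_f[a\mid\x]$. Together with the increase in $m$, these add up to $(1-\lambda+M)\omega f=(1+\alpha)\omega f$, as required.

The terms $\alpha'h'$ of the children add up to $M\omega\sum_Sa_Sf\mathbf 1_S$. Together with their pending weights and the new members of $\mP$, this gives
\[
(1-\lambda)\omega f+M\omega(1-\theta/2)f+M\omega\theta(h-f/2)=\omega(f+\alpha h).
\]
Merging changes neither sum.

\emph{Invariant \eqref{I2}.} The new reserves contribute $M\omega f\,\E_f[a\mid\x](t+\Delta)$ to $q$. Adding the pending weights and the increase in $V$, the total contribution is
\[
\omega f\,\big[(1-\lambda)\y+Mt+\lambda Z\big]=\omega f\,(\y+\alpha t)-\lambda\omega f\,(\y-t-Z).
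\]
By \eqref{eq:cover}, the vector $\E[q\x]$ changes by at most $\tau$ in norm. Merging moves each center by at most $\tau$, so it changes $q$ by at most $\tau$ pointwise.

\emph{Invariant \eqref{I3}.} By subadditivity, step 4 increases $\E[\wt\phi(m,V)]$ by at most
\[
M\omega|f|\cdot\E_f\Big[(1-a)\,\phi\Big(t+\frac{(1-\theta)Z-a\Delta}{1-a}\Big)\Big].
\]
Let $\Delta^\circ$ be an equal mixture of $\Delta$ and the constant $\bar y(h-f/2)-t$. It has mean $\bar y(h)-t=0$, because $|h|=|f|$. Step 3 increases $\Val_\phi(\mP)$ by exactly
\[
M\omega|f|\cdot\Big(\E_f[(1-\theta-a)\phi(t+\Delta)]+\theta\,\E[\phi(t+\Delta^\circ)]\Big).
\]
We have $a\le\theta\alpha'/\alpha$, and the coin is high only on $G$. So $a$ meets the conditions of Lemma~\ref{lem:renew}. Applied to $\phi(t+\cdot)$, that lemma shows that the first increase exceeds the second by at most $O(\tau)M\omega|f|$. Finally, $\sum M\omega|f|\le1$ by \eqref{I1}.
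\end{proof}

It remains to show that the pending weight disappears quickly. A block with a small reserve replaces few labels, but its high children have much larger reserves. A block with a large reserve replaces a constant fraction of its labels. One potential captures both effects.

\begin{lemma}\label{lem:pot}
There are absolute constants $\beta,c_0\in(0,1)$ such that every phase multiplies
$\Psi=\sum_{\mathrm{blocks}}|f|\,\alpha^{-\beta}$
by at most $1-c_0$.
\end{lemma}

\begin{proof}
Merging does not change $\Psi$. For each block and each $j$, the contribution $\omega|f|\alpha^{-\beta}$ is multiplied by $(1-\lambda)\,\E_f[(\alpha/\alpha')^\beta]$. Let $\Lambda=32(1+|\Delta|/\rho)$. Then $\Lambda\ge1$ and $\alpha/\alpha'\le\Lambda$. Since $\E_f[\Lambda]\le64$, Jensen's inequality gives $\E_f[\Lambda^\beta]\le64^\beta$.

The coin is high with probability at least $1/4$. Indeed, in a cell with $\Pr_f[G\mid S]<1/2$, the event $G$ has less mass than its complement. By Lemma~\ref{lem:renew}, these cells contain at most mass $1/4$ of $G$. So $\pi=1/2$ on a set of mass at least $1/2$.

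If $\alpha\le\theta^2$, then $\alpha/\alpha^{\mathrm{hi}}=2\theta$, and the multiplier is at most
\[
64^\beta-\tfrac14\big(1-(2\theta)^\beta\big).
\]
At $\beta=0$, this expression equals $1$ and has derivative $(6-\frac{30}{4})\ln2<0$. If $\alpha>\theta^2$, then $\lambda\ge\theta/2$, and the multiplier is at most $(1-\theta/2)64^\beta$. Both bounds are less than $1$ for a small enough absolute constant $\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Initially $\Psi\le\tau^{-\beta}$. By Lemma~\ref{lem:pot}, after $O(L)$ phases we have $\sum|f|\le\Psi\le\tau$. By Lemma~\ref{lem:inv}, the invariants then hold with $e=O(\tau L)$. Each phase uses $O(L^2)$ scores, so the total is $O(L^3)$.

Add the weight $g_0=\sum_{\text{blocks}}(f+\alpha h)$ to $\mP$, so that the weights sum to $1$. We have $|g_0|=\E[1-m]\le2\tau$ and $0\le q-V\le1-m$. For $\phi\in\Phi$, subadditivity and the Lipschitz bound give
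\[
\E[\phi(q)]\le\E[\wt\phi(m,V)]+\E[\wt\phi(1-m,q-V)]\le\E[\wt\phi(m,V)]+|g_0|\,\phi(\bar y(g_0))+2\tau .
\]
By \eqref{I3}, this is at most $\Val_\phi(\mP)+O(\tau L)$ for the enlarged list. Taking $\tau$ to be a sufficiently small constant multiple of $\eps^2$, rounded down to a power of two, proves the second claim.

We now bound the sizes. Since $\rho\ge\tau$, we always have $\alpha'\ge\alpha\tau/64$. So $\alpha$ takes $O(L^2)$ values over the whole run, and there are $O(L^2/\tau)$ blocks after each merge. By Lemma~\ref{lem:cover}, each phase adds $\poly(1/\tau)$ weights to $\mP$ and $\poly(1/\tau)$ to the size of the program.

Finally, bit lengths do not compound across phases. The pending weights are sums of products of the dyadic numbers $1-\lambda$, $\omega$, $\pi$ and $1-\pi$, so they have $\poly(L)$ bits. The models $p_{ij}$ are conditional means under the pending weights. Witnesses and centers are computed from the pending weights, cells and dyadic numbers of the preceding phase. The solutions of the quadratic programs affect later computations only through the rounded scores, the rounded numbers $c_{ij}$, and the events $G$. Hence the algorithm runs in polynomial time.
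\end{proof}

\section{Well-Conditioned Losses and Loss OI}\label{sec:kappa}

When the losses have comparable curvature, a refinement that helps one of them helps all of them. We use this to discard old scores as new ones are found.

Formally, consider the differentiable functions $\phi:[0,1]\to\R$ with $\phi(1/2)=\phi'(1/2)=0$ for which $\phi(v)-v^2/2$ and $\kappa v^2/2-\phi(v)$ are convex. The family $\mL_\kappa$ consists of the losses
\[
\ell_\phi(y,a)=\phi^*(a)-ya,\qquad\phi^*(a)=\max_{v\in[0,1]}(va-\phi(v)),\qquad a\in\R,
\]
with optimal action $\phi'(v)$. They are $1$-Lipschitz in $a$. The omniprediction error of a calibrated predictor $p$ is
\[
\Reg(p)=\sup_{\phi,\ c\in\mC}\big(-\E[\ell_\phi(\y,c)]-\E[\phi(p)]\big).
\]
Let $\mE(p)=\frac12\E[p^2]$. If $\E[p'\mid p]=p$, then Jensen's inequality gives
\begin{equation}\label{eq:sandwich}
\mE(p')-\mE(p)\le\E[\phi(p')]-\E[\phi(p)]\le\kappa\,\big(\mE(p')-\mE(p)\big).
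\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Let $K=\lceil\kappa\rceil\ge2$ and $\gamma=\eps/(8K^2)$. Let $p_1$ be a calibrated function of one hypothesis, initially the constant $\E[\y]$. For $j=1,\dots,K-1$, choose $(\phi_j,c_j)$ attaining $\Reg(p_j)$ to within $\gamma$. Let $\bar c_j=\gamma\lfloor c_j/\gamma\rfloor$, and set
\[
q_j=\E[\y\mid\bar c_j],\qquad p_j'=\E[\y\mid p_j,\bar c_j],\qquad p_{j+1}=\E\big[\y\,\big|\,\lfloor p'_j/\gamma\rfloor\big].
\]
Then $p_K$ is a function of $K$ hypotheses, and each $q_j$ is a function of one. We claim that
\begin{equation}\label{eq:restart}
\max_j\mE(q_j)\ge\mE(p_1)+\Reg(p_K)-2K^2\gamma .
\end{equation}

Let $D_j=\mE(p'_j)-\mE(p_j)\ge0$. Passing from $p_j'$ to $p_{j+1}$ lowers $\mE$ by at most $\gamma$. Telescoping and using \eqref{eq:sandwich},
\[
\mE(p'_j)\ge\mE(p_1)+\sum_{i\le j}D_i-K\gamma,\qquad\Reg(p_j)\ge\Reg(p_K)+\sum_{i\ge j}D_i-K\kappa\gamma .
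\]
By the definition of $\phi_j^*$ and the choice of $(\phi_j,c_j)$,
\[
\E[\phi_j(q_j)]\ge-\E[\ell_{\phi_j}(\y,\bar c_j)]\ge\E[\phi_j(p_j)]+\Reg(p_j)-2\gamma .
\]
The predictor $p'_j$ refines both $q_j$ and $p_j$. So two more applications of \eqref{eq:sandwich} give
\[
\mE(p'_j)-\mE(q_j)\le\E[\phi_j(p'_j)]-\E[\phi_j(q_j)]\le\kappa D_j-\Reg(p_j)+2\gamma .
\]
Combining these bounds,
\[
\mE(q_j)\ge\mE(p_1)+\Reg(p_K)+\sum_{i=1}^{K-1}D_i+D_j-\kappa D_j-2K^2\gamma .
\]
For the index $j$ with the smallest $D_j$, the terms involving $D$ total at least $(K-\kappa)D_j\ge0$. This proves \eqref{eq:restart}.

Compute an estimate in $[\Reg(p_K)-\gamma,\Reg(p_K)]$. If it is at most $\eps-\gamma$, output $p_K$. Otherwise restart, taking as $p_1$ the predictor $q_j$ with the largest $\mE(q_j)$. By \eqref{eq:restart}, a restart increases $\mE(p_1)$ by at least $\eps/2$. Since $0\le\mE\le1/2$, there are at most $1/\eps$ restarts. This proves the first statement.

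For $\mC=\Cl$, run the procedure on a sample. The objective defining $\Reg(p)$ is jointly concave in $(\phi,w)$, because $\phi^*(\ip wx)$ is a maximum of functions that are linear in this pair. Replacing $\phi''$ by its averages on $2n$ equal intervals changes $\phi$ and $\phi^*$ by at most $\kappa/n$. So the required maximization is a Lipschitz concave program over the product of a ball and a box of dimension $O(\kappa/\gamma)$. Projected supergradient ascent solves it in polynomial time. The output is computed by a program of size $\poly(d,\kappa,1/\eps)$. Generalization follows as in the proof of Theorem~\ref{thm:main}, with losses now bounded by $\kappa$.
\end{proof}

\begin{corollary}\label{cor:sep}
For every $\kappa>1$ and all sufficiently small $\eps$, there are a distribution and a class $\mC$ such that some function of $\lceil\kappa\rceil$ hypotheses is an $(\mL_\kappa,\mC,\eps)$-omnipredictor, while $(\mL_\kappa,\mC,\eps)$-loss OI requires a function of $\Omega(1/\eps^2)$ hypotheses.
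\end{corollary}

\begin{proof}
We use the standard majority example. Let $\x$ be uniform on $\{\pm1\}^N$ for odd $N$, let $\y=\mathbf 1[\sum_i\x_i>0]$, and let $\mC=\{0,x_1,\dots,x_N\}$. Loss OI says that $|\E[(\y-p)(\phi'(p)-c)]|\le\eps$ for all $c\in\mC$. As in the neutral action argument of \cite{source}, comparing with $c=0$ gives $|\E[(\y-p)\x_i]|\le2\eps$ for every $i$.

If $p$ does not depend on $x_i$, this correlation equals $\E[\y\x_i]=\Theta(N^{-1/2})$. When $N$ is a small enough constant multiple of $1/\eps^2$, the predictor must therefore depend on all $N$ coordinates. The upper bound is Theorem~\ref{thm:kappa}.
\end{proof}

\paragraph{AI usage.} The results and text of this manuscript were produced by an AI model.

\end{document}
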